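\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\Sc}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{How Many Tasks Does It Take to Learn\\ an Internal Representation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Baxter's theory of learning to learn, the number of training tasks is proportional to the capacity $b$ of the representation space, which is roughly the number of weights in the shared network. It is proved here that if the input distributions of the tasks overlap, {\em the number of tasks need not depend on $b$ at all}. It is governed by the number $k$ of bits in the {\em output} of the representation.

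Let $a$ be the capacity of the task-specific output functions, and let all input distributions have density at most $\kappa$ with respect to one unknown distribution. From $n$ tasks with $m$ examples each, a novel task can be learnt from $s\le m$ examples with excess loss $O(\sqrt{\nu\Delta}+\Delta)$, where $\nu$ bounds the best achievable loss and
$$
\Delta=\frac as+\frac b{nm}+\min\left\{\frac{\kappa k}{n},\frac b{ns}\right\}.
$$
The bounded loss, the output functions and the noise are arbitrary, and no task diversity is assumed. The bound is minimax optimal up to a universal constant in the noiseless case, and at every noise level when $b\ge ns$.

It is also shown that the usual procedure of training one representation and freezing it succeeds with $\tilde O(\kappa ka)$ tasks, and that in the worst case no frozen representation avoids the extra factor $a$. Finally, for Boolean networks with real weights and a common input distribution, the number of tasks needed is nearly linear in the width of the representation layer.
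\end{abstract}

\section{Introduction}

The case for learning an internal representation is that its cost is paid only once. Baxter \cite{B95,B00} made this precise. Hypotheses have the form $g\circ f$, where the representation $f$ is shared by all tasks and the output function $g$ is not. If $a$ and $b$ are the logarithmic capacities of the two classes, then $n=O(b)$ random tasks with $m=O(a+b/n)$ examples each yield a representation with which a novel task can be learnt from $O(a)$ examples. The weak point is $n$. Examples are often cheap, tasks rarely are, and the bound asks for as many tasks as the network has weights. Baxter found that a handful were enough in his experiment, and expected the bound to be pessimistic.

Later work has taken two directions. The first keeps the tasks random \cite{MPR,AMP,Ali,AHMS}. There the capacity of the representation space is divided by the number of tasks, and collecting more examples of the training tasks does not remove it. The reduction of Aliakbarpour et al.\ \cite{Ali} gives, in the present notation, the rate $a/s+b/(ns)$ for a novel task with $s$ examples, so $b/a$ tasks are still called for when $s=O(a)$. Maurer et al.\ \cite{MPR} explain the obstacle: if each task is concentrated on one point, further examples of it are worthless.

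The second direction began when Du et al.\ \cite{Du} asked what connection between tasks allows all $nm$ examples to be pooled. They obtained a term $b/(nm)$ for well-specified regression with linear output functions, assuming that the training tasks are {\em diverse} and, for nonlinear representations, that they share an input distribution. The general form of diversity \cite{TJJ} postulates that any representation good for the training tasks is comparably good for the target. It also underlies the refinements in \cite{Wat,Zhang}. When it holds, it gives a guarantee for each individual target. But Xu and Tewari \cite{XT} showed that it can require exponentially many tasks even if the output function is a single rectified linear unit.

This paper shows that for random tasks, overlap of the inputs is by itself enough to pool all the examples. To see why, suppose that the tasks share their inputs and that the output function of each training task is revealed. A good representation has to choose a good value $f(x)$ for most $x$. For one $x$ this is a choice among $2^k$ values, on which every task offers an independent opinion. So $O(k)$ tasks settle the choice, and the same tasks can be used for every $x$. The capacity $b$ enters only in passing from the sampled inputs to unseen ones, and that can be paid for with examples.

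The difficulty is that the output functions are not revealed, and a representation fitted jointly with them really can overfit the tasks. The remedy is to fit one representation for {\em every} assignment of output functions to the tasks. This gives a shortlist of capacity $O(na)$ containing a good representation. The cost of choosing from the shortlist can then be shared among $\Omega(n)$ further tasks, and comes to $O(a)$ examples each, which is what each task must pay for its own output function anyway.

Section \ref{framework} fixes the model. Section \ref{conditions} gives the upper bound, the matching lower bound, and the corresponding results for frozen representations. The learner is described in section \ref{shortlist}, and networks with real weights are treated in section \ref{boolean}. All results concern sample sizes; the learners are not computationally efficient.

\section{Mathematical framework}
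\label{framework}

The model is that of \cite{B95}. A {\em task} is a distribution $P$ on $X\times Y$, with input marginal $P_X$. Given an action space $A$ and a loss $l\colon Y\times A\to[0,1]$, a hypothesis $h\colon X\to A$ has loss $l_h(x,y)=l(y,h(x))$ and true loss $L(h,P)=\int l_h\,dP$. Hypotheses are built from a {\em representation space} $\F$ and an {\em output function space} $\G$,
$$
X\stackrel{\F}{\longrightarrow}V\stackrel{\G}{\longrightarrow}A .
$$
Except in section \ref{boolean}, it is assumed that
\begin{equation}
\label{sizes}
|\G|\le2^a,\qquad|\F|\le2^b,\qquad|V|\le2^k,\qquad a,b,k\ge1 .
\end{equation}
For a network stored in a computer, $b$ counts the bits in the shared weights and $k$ counts the bits in one feature vector.

An {\em environment} is a distribution $Q$ on tasks. The true loss of a representation, and the best such loss, are
$$
L^*_\G(f,Q)=\int\inf_{g\in\G}L(g\circ f,P)\,dQ(P),\qquad
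L^*(Q)=\inf_{f\in\F}L^*_\G(f,Q).
$$
The environment is {\em noiseless} if $L^*(Q)=0$.

An {\em $(n,m)$-sample} is obtained by drawing $P_1,\dots,P_n$ independently from $Q$, and then independent examples $z_{ij}=(x_{ij},y_{ij})$, $1\le j\le m$, from each $P_i$. The examples of $P_i$ form row $i$. A {\em learner} $\A$ receives an $(n,m)$-sample and $s$ examples of a further task $P\sim Q$, and returns a hypothesis $h$. It may be randomised. Its risk is
$$
R(\A,Q)=\E\,L(h,P),
$$
where the expectation covers all of this randomness. Throughout, $n\ge2$ and $1\le s\le m$.

\begin{defn}
The environment $Q$ has {\em spread} $\kappa$ if there is a probability measure $\mu$ on $X$ such that $P_X\le\kappa\mu$ for $Q$-almost every $P$. By convention every environment has spread $\infty$.
\end{defn}

Tasks with a common input distribution, as in the experiment of \cite{B95}, have spread $1$. The spread is $\kappa$ if each $P_X$ is a mixture of the same $\kappa$ distributions, or if each $P_X$ is $\mu$ conditioned on a set of mass at least $1/\kappa$. The definition says nothing about the outcomes $y$, and the learner is not told $\mu$.

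As in \cite{B95}, a parameter $0<\alpha\le1/2$ trades additive against multiplicative error. Write
$$
\rho=\frac{1+\alpha}{1-\alpha},\qquad t=\lfloor n/2\rfloor\ge n/3,\qquad[N]=\{1,\dots,N\}.
$$
Measurability is dealt with in appendix \ref{measapp}.

\section{Conditions for good generalisation}
\label{conditions}

\subsection{Learning to learn from few tasks}

Define
\begin{equation}
\label{Delta}
\Delta=\frac as+\frac b{nm}+\min\left\{\frac{\kappa k}{n},\frac b{ns}\right\}.
\end{equation}

\begin{thm}
\label{upper}
Assume \eqref{sizes}. For all $n,m,s$ and $\alpha$ there is a learner $\A$, whose output lies in $\G\circ\F$, such that for every $\kappa\in[1,\infty]$ and every environment $Q$ of spread $\kappa$,
$$
R(\A,Q)\le\rho^3\left(L^*(Q)+\frac{3\Delta}{\alpha}\right).
$$
\end{thm}
\begin{proof}
See appendix \ref{upperapp}.
\end{proof}

If $L^*(Q)\le\nu$, take $\alpha=\min\{1/2,\sqrt{\Delta/\nu}\}$. Since $\rho^3\le1+52\alpha$, the theorem gives
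\begin{equation}
\label{rate}
R(\A,Q)-L^*(Q)\le C\bigl(\sqrt{\nu\Delta}+\Delta\bigr)
\end{equation}
for a universal constant $C$. In particular, excess loss $\ep$ is achieved with
$$
n=O\!\left(\frac{\kappa k}{\ep^2}\right),\qquad
m=O\!\left(\frac{a+b/n}{\ep^2}\right),\qquad
s=O\!\left(\frac a{\ep^2}\right),
$$
and $\ep^2$ may be replaced by $\ep$ in noiseless environments. The conditions on $m$ and $s$ are those of \cite{B95}, while $b$ has been replaced by $\kappa k$ in the condition on $n$. The branch $b/(ns)$ of \eqref{Delta} is essentially the rate of \cite{Ali}. It is included so that one learner covers all environments.

The proof yields two refinements. First, the overlap need only be approximate. For any $Q$, $\kappa$ and $\mu$, the bound holds with $\rho\tau$ added, where $\tau$ is the mean under $Q$ of the total mass of $(P_X-\kappa\mu)_+$. Second, $V$ may be infinite: it is enough that $(g_1(v),\dots,g_n(v))$ takes at most $2^k$ values for any $g_1,\dots,g_n\in\G$. If $\G$ is Boolean, Sauer's lemma then allows $k=d^*\log_2(n+1)$. Here the {\em dual VC dimension} $d^*$ is the largest number of members of $\G$ that jointly take all possible patterns of values.

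The theorem applies to the Lipschitz networks of \cite{B95} by rounding. Suppose that inputs and weights are bounded, that activations and loss are Lipschitz, that the two networks have $W_\F$ and $W_\G$ weights, and that the representation has $d$ real outputs. Round weights and features to grids fine enough to change every loss by at most $\ep$. Then $a$, $b$ and $k$ are $W_\G$, $W_\F$ and $d$, each multiplied by a logarithm of $1/\ep$ and of the Lipschitz bounds.

\subsection{Optimality}

\begin{thm}
\label{lower}
There is a universal constant $c>0$ with the following property. Let $a,b,k,\kappa,n,m,s$ be positive integers with $a<2^k$ and $k<2^a$, and let $0\le\nu\le1$. Suppose that $\nu=0$ or $b\ge ns$. Then there are $\F,\G,V$ satisfying \eqref{sizes}, with $Y=A=\{0,1\}$ and zero-one loss, such that for every learner $\A$ some environment $Q$ of spread $\kappa$ has $L^*(Q)\le\nu$ and
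$$
R(\A,Q)-L^*(Q)\ge c\min\bigl\{1,\sqrt{\nu\Delta}+\Delta\bigr\}.
$$
\end{thm}
\begin{proof}
See appendix \ref{lowerapp}.
\end{proof}

The learner here may return any function on $X$. The conditions on $a$ and $k$ exclude only the case where one is exponential in the other. Apart from that case, the minimax noiseless learning surface is $\Theta(\min\{1,\Delta\})$. With noise, \eqref{rate} is optimal throughout the range $b\ge ns$, in which the rate $b/(ns)$ says nothing. Its optimality for noisy environments with $b<ns$ is not claimed.

The construction for the term $\kappa k/n$ can be carried out inside any Boolean $\G$ with $d^*\ge k+1$. So for {\em every} finite Boolean $\G$ with $d^*\ge2$, the number of tasks that guarantees a small loss $\ep$ in noiseless environments, with $n$ and $s$ independent of $\F$, is $\kappa d^*/\ep$ up to a logarithmic factor.

\subsection{Freezing the representation}

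The learner of \cite{B95} chooses $\hat f\in\F$ to minimise
\begin{equation}
\label{erm}
\frac1{nm}\sum_{i=1}^n\min_{g\in\G}\sum_{j=1}^m l_{g\circ f}(z_{ij}),
\end{equation}
and learns all later tasks within $\G\circ\hat f$. It too needs a number of tasks independent of $b$.

\begin{thm}
\label{frozenupper}
Assume \eqref{sizes}, let $Q$ have spread $\kappa$, and let $\hat f$ minimise \eqref{erm}. For a universal constant $C$ and every $\alpha$,
$$
\E L^*_\G(\hat f,Q)\le\rho^2\left(L^*(Q)+\frac C\alpha
\left[\frac am+\frac b{nm}+\frac{\kappa ka\ln^6(2n)}n\right]\right).
$$
\end{thm}
\begin{proof}
See appendix \ref{frozenupperapp}.
\end{proof}

The new factor $a$ cannot be removed, however the frozen representation is chosen.

\begin{thm}
\label{frozenlower}
For all positive integers $q,r,\kappa$ there is a classification problem with zero-one loss and
$$
|\G|=qr2^q+1,\qquad|V|=6q2^r,\qquad|\F|=2^{\kappa qr}
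$$
such that the following holds for all $n$ and $m$. For every rule mapping $(n,m)$-samples to functions $\hat f\colon X\to V$, not necessarily in $\F$, some noiseless environment $Q$ of spread $\kappa$ has
$$
\E L^*_\G(\hat f,Q)\ge\frac1{16}\min\left\{1,\frac{\kappa qr}{2n}\right\}.
$$
\end{thm}
\begin{proof}
See appendix \ref{frozenlowerapp}.
\end{proof}

Here $a=\Theta(q)$ and $k=\Theta(r)$, provided $\log q=O(r)$ and $\log r=O(q)$. Thus at fixed small loss a frozen representation needs $\tilde\Theta(\kappa ka)$ tasks in the worst case. A learner that lets the examples of the novel task influence its choice of representation needs $\Theta(\kappa k)$ tasks, and uses no more examples of the novel task, up to a constant factor.

\section{Representation learning via a shortlist}
\label{shortlist}

A {\em candidate} is a list $e=(h^e_{t+1},\dots,h^e_{2t})$ of hypotheses, one for each of the rows $t+1,\dots,2t$. The learner has two stages. The first uses rows $1,\dots,t$ to build a finitely supported probability distribution $w$ on candidates. The second updates $w$ by exponential weights \cite{LW}.

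\paragraph{First stage.}
For every $\vec g=(g_1,\dots,g_t)\in\G^t$, let $f_{\vec g}\in\F$ minimise
\begin{equation}
\label{fixedheads}
\frac1{tm}\sum_{i=1}^t\sum_{j=1}^m l_{g_i\circ f}(z_{ij}).
\end{equation}
These representations form the shortlist. Draw $g_1,\dots,g_{2t}$ independently and uniformly from $\G$. With probability $1/2$ let $f=f_{(g_1,\dots,g_t)}$, and otherwise let $f$ be uniform on $\F$. Then $w$ is the distribution of $(g_{t+1}\circ f,\dots,g_{2t}\circ f)$.

\paragraph{Second stage.}
Let $z_1,\dots,z_s$ be the examples of the novel task. Choose $i\in\{t+1,\dots,2t\}$ and $j\in[s]$ uniformly. Draw a candidate $e$ with probability proportional to
\begin{equation}
\label{weights}
w(e)\exp\Bigl(-\alpha\sum_{t<i'<i}\;\sum_{j'\le s}l_{h^e_{i'}}(z_{i'j'})
-\alpha\sum_{j'<j}l_{h^e_i}(z_{j'})\Bigr),
\end{equation}
and return $h^e_i$.

\medskip
Members of the shortlist are never compared by their values of \eqref{fixedheads}. Keeping only the best of them would amount to minimising \eqref{erm}, and theorem \ref{frozenlower} would apply.

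Running a learner on every possible labelling to obtain a small cover is a device of Hopkins et al.\ \cite{HKLM}. Here the objects being labelled are tasks and the labels are output functions. Exponential weights over representations were used by Alquier et al.\ \cite{AMP}, and treating the novel task as one of the training tasks is the idea behind the reduction in \cite{Ali}.

\section{Example: Boolean networks with real weights}
\label{boolean}

Thresholded outputs are not Lipschitz, so rounding does not cover them. For $Y=A=\{0,1\}$ and arbitrary $\F,\G,V$, define two growth functions. Let $\Pi_\G(n,s)$ be the number of $n\times s$ matrices $(g_i(v_j))$ as $g_1,\dots,g_n$ range over $\G$ and $v_1,\dots,v_s$ range over $V$. This number does not involve $\F$. Let $\Pi_{\G\circ\F}(n,N)$ be the maximum over $x_1,\dots,x_N$ of the number of $n\times N$ matrices $(g_i(f(x_j)))$ with $g_i\in\G$ and $f\in\F$.

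\begin{thm}
\label{growth}
Let $Y=A=\{0,1\}$. For all $n,m,s$ and $\alpha$ there is a learner $\A$, whose output lies in $\G\circ\F$, such that every environment of spread $1$ satisfies
$$
R(\A,Q)\le\rho^3\left(L^*(Q)+\frac{27\Delta'}\alpha\right),
$$
where
$$
\Delta'=\frac{\ln\Pi_\G(n,s)}{ns}+\frac1n+\frac{\ln\Pi_{\G\circ\F}(n,nm)}{nm}.
$$
\end{thm}
\begin{proof}
See appendix \ref{growthapp}.
\end{proof}

Let $\F$ and $\G$ be rectified linear networks of fixed depth with $W_\F$ and $W_\G$ unrestricted real weights. Let $V=\mathbb R^d$, and let the output of $\G$ be thresholded. By Warren's theorem, $M$ polynomials of degree at most $D$ in $p$ real variables take at most $(8eDM)^p$ sign patterns \cite{GJ}. It can be applied one layer at a time, as in \cite{BMM}: once the signs of all earlier units are fixed, the inputs to the next layer are polynomials of bounded degree in the variables.

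For $\Pi_\G(n,s)$ the variables are $nW_\G$ weights and $sd$ feature coordinates, as in the count of low-rank sign matrices in \cite{SAJ}, and there are at most $nsW_\G$ polynomials per layer. For $\Pi_{\G\circ\F}(n,nm)$ there are $W_\F+nW_\G$ variables and at most $n^2m(W_\F+W_\G)$ polynomials per layer. Hence
$$
\Delta'=O\!\left(\Bigl[\frac{W_\G}s+\frac dn\Bigr]\ln(nsW_\G)
+\Bigl[\frac{W_\G}m+\frac{W_\F}{nm}\Bigr]\ln\bigl(nm(W_\F+W_\G)\bigr)\right).
$$
So $\tilde O(d/\ep^2)$ tasks suffice for excess loss $\ep$, however many weights the representation has and whether or not the output networks are linear. The term $d/n$ is necessary when $\F$ is rich enough, even for linear threshold outputs, because the third construction in appendix \ref{lowerapp} uses only such outputs.

\appendix
\section{Proofs of theorems 1--5}

\subsection{Three lemmas}

The first two lemmas are a standard form of symmetrisation with an offset (compare \cite{LRS}).

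\begin{lem}
\label{swap}
Let $\pi$ be a positive probability distribution on a finite set, and let $u_i,u_i'$, $i\in[M]$, be functions from that set to $[0,B]$. Exchange $u_i$ with $u_i'$ with probability $1/2$, independently for each $i$, and let $U=\sum_iu_i$ and $U'=\sum_iu_i'$ be the sums after the exchanges. Then
$$
\E\max_c\left[U'(c)-\rho U(c)-\frac B\alpha\ln\frac1{\pi(c)}\right]\le0 .
$$
\end{lem}
\begin{proof}
Fix $c$ and put $\lambda=2\alpha/B$. The sum $U+U'$ is not random, and $(u_i'-u_i)^2\le B(u_i+u_i')$. So
$$
\E e^{\lambda(U'-U)}=\prod_i\cosh\lambda(u_i'-u_i)
\le e^{\lambda^2B(U+U')/2}=e^{\lambda\alpha(U+U')}.
$$
Equivalently, $\E e^{\lambda(1-\alpha)(U'-\rho U)}\le1$. Since $\lambda(1-\alpha)\ge\alpha/B$, Jensen's inequality gives $\E e^{(\alpha/B)(U'-\rho U)}\le1$. By Jensen's inequality again, the expected maximum is at most
$\frac B\alpha\ln\sum_c\pi(c)\,\E e^{(\alpha/B)(U'(c)-\rho U(c))}\le0$.
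\end{proof}

\begin{lem}
\label{sym}
Let $\xi_1,\dots,\xi_M$ be independent, with laws $D_1,\dots,D_M$. Let $\Phi$ be a class of $M$-tuples of $[0,B]$-valued functions. Suppose that for all points $\zeta_i,\zeta_i'$ the vector $(\phi_i(\zeta_i),\phi_i(\zeta_i'))_{i\le M}$ takes at most $\Gamma$ values as $\phi$ ranges over $\Phi$. Then every random $\hat\phi\in\Phi$, however it depends on the $\xi_i$, satisfies
$$
\E\,\frac1M\sum_i\int\hat\phi_i\,dD_i\le\rho\,\E\,\frac1M\sum_i\hat\phi_i(\xi_i)+\frac{B\ln\Gamma}{\alpha M}.
$$
\end{lem}
\begin{proof}
Let $\xi'$ be a copy of $\xi$ independent of $(\xi,\hat\phi)$. The left side is $\E\frac1M\sum_i\hat\phi_i(\xi_i')$. Given the unordered pairs $\{\xi_i,\xi_i'\}$, their orders are independent fair coins. Apply lemma \ref{swap} with $\pi$ uniform on the at most $\Gamma$ vectors.
\end{proof}

\begin{lem}
\label{hedge}
Let $w$ be any finitely supported distribution on candidates determined by rows $1,\dots,t$, and let $\A$ run the second stage of section \ref{shortlist}. Let $e^*$ be a random candidate which, given $P_1,\dots,P_{2t}$, is independent of rows $t+1,\dots,2t$. Then
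$$
R(\A,Q)\le\rho\left(\E\,\frac1t\sum_{i=t+1}^{2t}L(h_i^{e^*},P_i)+\frac{\E\ln(1/w(e^*))}{\alpha ts}\right).
$$
\end{lem}
\begin{proof}
Given $(i,j)$, the learner reads no row numbered $i$ or higher. Its risk is therefore unchanged if the novel task is replaced by $P_i$ and the novel examples by $z_{i1},\dots,z_{is}$. After this replacement, let $\bar l_{ij}$ be the average of $l_{h^e_i}(z_{ij})$ under the normalised weights \eqref{weights}. Those weights do not use $z_{ij}$, so
$$
R(\A,Q)=\frac1{ts}\,\E\sum_{i=t+1}^{2t}\sum_{j=1}^s\bar l_{ij}.
$$
Process the pairs $(i,j)$ in lexicographic order. The total weight starts at $1$. Since $e^{-\alpha u}\le1-\alpha(1-\alpha)u$ for $u\in[0,1]$, step $(i,j)$ multiplies it by at most $\exp(-\alpha(1-\alpha)\bar l_{ij})$. At the end it is at least the weight of $e^*$. Hence
$$
(1-\alpha)\sum_{i,j}\bar l_{ij}\le\sum_{i,j}l_{h^{e^*}_i}(z_{ij})+\frac1\alpha\ln\frac1{w(e^*)}.
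$$
Take expectations, using the conditional independence and $1/(1-\alpha)\le\rho$.
\end{proof}

One piece of notation is used repeatedly. If $P_X\le\kappa\mu$, put
$$
\phi_P(x,u)=\frac{dP_X}{d\mu}(x)\;\E_P[\,l(y,u)\mid x\,]\in[0,\kappa].
$$
Then for every hypothesis $h$,
\begin{equation}
\label{pointwise}
L(h,P)=\int\phi_P(x,h(x))\,d\mu(x).
\end{equation}

\subsection{Proof of theorem \ref{upper}}
\label{upperapp}

Let $f^*$ attain $L^*(Q)$, and let $g_P\in\G$ minimise $L(g\circ f^*,P)$. The learner knows neither. Define
\begin{align*}
J(f)&=\int L(g_P\circ f,P)\,dQ(P),\\
J_t(f)&=\frac1t\sum_{i\le t}L(g_{P_i}\circ f,P_i),\\
\hat J(f)&=\frac1{tm}\sum_{i\le t}\sum_{j\le m}l_{g_{P_i}\circ f}(z_{ij}).
\end{align*}
The shortlist contains $\hat f=f_{(g_{P_1},\dots,g_{P_t})}$, which minimises $\hat J$. So
\begin{equation}
\label{u1}
\E\hat J(\hat f)\le\E\hat J(f^*)=L^*(Q).
\end{equation}
Given the tasks, apply lemma \ref{sym} to the $tm$ examples, with $B=1$ and $\Gamma=2^b$:
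\begin{equation}
\label{u2}
\E J_t(\hat f)\le\rho\,\E\hat J(\hat f)+\frac b{\alpha tm}.
\end{equation}

Now suppose $\kappa<\infty$ and fix $x\in X$. Apply lemma \ref{sym} to the $t$ tasks and the functions $P\mapsto\phi_P(x,g_P(v))$, $v\in V$, with $B=\kappa$, $\Gamma=2^k$ and the random choice $v=\hat f(x)$:
$$
\E\int\phi_P\bigl(x,g_P(\hat f(x))\bigr)\,dQ(P)
\le\rho\,\E\,\frac1t\sum_{i\le t}\phi_{P_i}\bigl(x,g_{P_i}(\hat f(x))\bigr)+\frac{\kappa k}{\alpha t}.
$$
Integrating over $\mu$ and using \eqref{pointwise} gives
\begin{equation}
\label{u3}
\E J(\hat f)\le\rho\,\E J_t(\hat f)+\frac{\kappa k}{\alpha t}.
\end{equation}

Take $e^*=(g_{P_i}\circ\hat f)_{t<i\le2t}$ in lemma \ref{hedge}. Since $\hat f$ is independent of $P_{t+1},\dots,P_{2t}$, the expected average loss of $e^*$ is $\E J(\hat f)$. Also $w(e^*)\ge2^{-1-2ta}\ge2^{-3ta}$. With \eqref{u1}--\eqref{u3} and $t\ge n/3$ this yields
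$$
R(\A,Q)\le\rho^3\left(L^*(Q)+\frac3\alpha\Bigl[\frac as+\frac b{nm}+\frac{\kappa k}n\Bigr]\right).
$$
For any $\kappa$ one may instead take $e^*=(g_{P_i}\circ f^*)_{t<i\le2t}$, which has $w(e^*)\ge2^{-1-b-ta}$. Then
$$
R(\A,Q)\le\rho\left(L^*(Q)+\frac3\alpha\Bigl[\frac as+\frac b{ns}\Bigr]\right).
$$
The two bounds together prove the theorem. \hfill$\Box$

\medskip
Both refinements concern only \eqref{u3}. For the first, define $\phi_P$ using the density of the measure $\min(P_X,\kappa\mu)$. The integral in \eqref{pointwise} is then at most $L(h,P)$, and falls short of it by at most the mass of $(P_X-\kappa\mu)_+$. This adds $\tau$ to the right side of \eqref{u3}. For the second, the values $\phi_P(x,g_P(v))$ on any $2t\le n$ tasks are determined by the values $g_P(v)$.

\subsection{Proof of theorem \ref{lower}}
\label{lowerapp}

A {\em $\gamma$-copy} of a bit is the bit flipped with probability $(1-\gamma)/2$.

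\begin{lem}
\label{test}
Let $\sigma$ be a fair bit. Suppose a guess is made from $N$ independent $\gamma$-copies of $\sigma$ and from other information, including $N$, that is independent of $\sigma$ and the flips. If $\gamma^2\E N\le1/4$, the guess differs from a further independent $\gamma$-copy with probability at least $(1-\gamma)/2+\gamma/4$.
\end{lem}
\begin{proof}
Given $N$, the two possible laws of the copies have Hellinger affinity $(1-\gamma^2)^{N/2}$. Their total variation distance is thus at most $\sqrt{1-(1-\gamma^2)^N}\le\gamma\sqrt N$, whose mean is at most $1/2$. So the guess differs from $\sigma$ with some probability $\eta\ge1/4$, and from the further copy with probability $(1-\gamma)/2+\gamma\eta$.
\end{proof}

Take the largest of the three terms of \eqref{Delta}, and let $\delta$ be the smaller of that term and $1$. It suffices to obtain excess risk $\Omega(\sqrt{\nu\delta}+\delta)$. Where the environment is chosen at random, the bound is proved on average, and so holds for some environment.

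\paragraph{The terms $a/s$ and $b/(nm)$.}
These are the classical constructions. Put $p=\max\{\nu,\delta/8\}$ and $\gamma=\sqrt{\delta/(8p)}$. Let $X=\{0,\dots,D\}$. Every task has input $0$ and outcome $0$ with probability $1-p$. Otherwise the input $x$ is uniform on $[D]$ and the outcome is a fresh $\gamma$-copy of $\sigma_x$, for some $\sigma\in\{0,1\}^D$.

For $a/s$, take $D=a$ and $V=X$, which is allowed as $a<2^k$. Let $\F$ contain only the identity and $\G$ all Boolean functions vanishing at $0$. Each task has its own uniform $\sigma$. For $b/(nm)$, take $D=b$ and $V=\{0,1\}$. Let $\G$ contain only the identity and $\F$ all Boolean functions vanishing at $0$. The environment consists of one task, with a uniformly chosen $\sigma$.

In both cases $L^*(Q)\le p(1-\gamma)/2\le\nu$, since either $p=\nu$ or $\gamma=1$. Given a nonzero test input, the expected number of copies of the relevant bit seen by the learner is $ps/a$ or $p(nm+s)/b$ respectively. This is at most $2p/\delta=1/(4\gamma^2)$. By lemma \ref{test} the excess risk is at least $p\gamma/4=\Omega(\sqrt{\nu\delta}+\delta)$.

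\paragraph{The third term.}
Let $T\le\kappa k$ and $r\le N$ be positive integers with $Tr\le b$. Put $X=[\kappa]\times[N]$ and $V=\{0,1\}^k$. Let $\G$ consist of the zero function and the $k$ coordinate functions, so $|\G|\le2^a$. Fix $T$ pairs $(u,c)\in[\kappa]\times[k]$ and call them {\em types}. Let $\F$ contain every $f$ such that $f(u,j)_c=0$ unless $(u,c)$ is a type and $j\le r$. Then $|\F|=2^{Tr}\le2^b$.

Choose $f^*\in\F$ uniformly. With probability $1-p$ a task is {\em null}: its input is uniform on $X$ and its outcome is $0$. Otherwise it has a uniformly chosen type $(u,c)$, and its input is uniform on $\{u\}\times[N]$. Its outcome at $(u,j)$ is then a $\gamma$-copy of $f^*(u,j)_c$. These $N$ copies are drawn independently {\em once, as part of the task}, so a task reveals at most one copy of each bit however large $m$ is. The spread is $\kappa$, and $L^*(Q)\le p(1-\gamma)/2$.

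First take
$$
\gamma=1,\quad N=2s,\quad r=\min\{b,s\},\quad
T=\min\{\kappa k,\lfloor b/r\rfloor\},\quad p=\min\{1,T/(2n)\}.
$$
The environment is noiseless. The novel task is non-null with probability $p$. Its type is then absent from the training tasks with probability at least $1/2$. Independently, with probability at least $r/(4s)$ the test input has $j\le r$ and is not among the $s$ novel inputs. When all this happens, the test outcome is a fair bit independent of what the learner has seen. Since $Tr\ge\frac12\min\{\kappa ks,b\}$ and $r/s\ge\delta$, the risk is at least
$$
\frac{pr}{16s}=\frac1{16}\min\left\{\frac rs,\frac{Tr}{2ns}\right\}\ge\frac\delta{64}.
$$
This finishes the proof if $\nu\le256\delta$.

Otherwise $\nu>0$, so $b\ge ns$. Also $\delta<1$, so $\delta=\kappa k/n$. Take
$$
T=\kappa k,\quad N=r=\lfloor b/T\rfloor\ge\frac s{2\delta},\quad
p=\nu,\quad\gamma=\tfrac12\sqrt{\delta/\nu}\le\tfrac1{32}.
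$$
For a non-null novel task, the test input is among the $s$ novel inputs with probability at most $2\delta\le8\gamma^2$. If it is not, the learner has at most one copy of the relevant bit from each training task of the same type. The expected number of these is $n\nu/T=1/(4\gamma^2)$. By lemma \ref{test} the excess risk is at least
$$
\nu(1-8\gamma^2)\left(\frac{1-\gamma}2+\frac\gamma4\right)-\nu\,\frac{1-\gamma}2
\ge\nu\left(\frac\gamma4-4\gamma^2\right)\ge\frac{\nu\gamma}8=\frac{\sqrt{\nu\delta}}{16}.
$$
This proves the theorem. \hfill$\Box$

\subsection{Proof of theorem \ref{frozenupper}}
\label{frozenupperapp}

The quality of a representation on any $n$ tasks is nearly determined by its values at a few random inputs. This way of counting is in the spirit of the sampling arguments of \cite{GGR} for dense graphs.

Put $\psi_f(P)=\min_g\sqrt{L(g\circ f,P)}$. Fix $0<\gamma\le1$ and any $n$ tasks $P_i$ whose input marginals are at most $\kappa\mu$. Draw
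$$
N=\lceil4\kappa\gamma^{-2}\ln(4n2^a)\rceil
$$
independent points $x_j$ from $\mu$, and let $L_N(h,P)=\frac1N\sum_j\phi_P(x_j,h(x_j))$. The relative entropy between Bernoulli laws with means $u'$ and $u$ is at least $(\sqrt{u'}-\sqrt u)^2$. So the relative entropy form of Hoeffding's inequality gives
$$
\Pr\left\{\bigl|\sqrt{L_N(h,P_i)}-\sqrt{L(h,P_i)}\bigr|>\gamma/2\right\}\le2e^{-N\gamma^2/(4\kappa)}.
$$
Call the points {\em good for $f$} if this deviation occurs for no $i\le n$ and no $h\in\G\circ f$. For each $f$ they are good with probability at least $1/2$.

Consider a set of representations whose vectors $(\psi_f(P_i))_{i\le n}$ are more than $\gamma$ apart in the maximum norm. Some choice of points is good for at least half of them. No two members of that half agree at all $N$ points, because their vectors would then be within $\gamma$. So the set has at most $2\cdot2^{kN}$ members. Hence the logarithm of the $\gamma$-covering number of $\{\psi_f\}$ on any $n$ such tasks is $O(\kappa ka\ln(2n)/\gamma^2)$. Dudley's entropy integral, truncated at $\gamma=n^{-1/2}$, shows that the worst-case Rademacher complexity $r_n$ of $\{\psi_f\}$ satisfies
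$$
r_n^2=O\bigl(\kappa ka\ln^3(2n)/n\bigr).
$$

Theorem 1 of \cite{SST}, for the loss $u\mapsto u^2$, states the following. For a class of $[0,1]$-valued functions $\psi$ with worst-case Rademacher complexity $r_n$, with probability at least $1-\delta$ all of them satisfy
$$
\E\psi^2\le\hat\E\psi^2+K\Bigl(\sqrt{\eta\,\hat\E\psi^2}+\eta\Bigr),\qquad
\eta=r_n^2\ln^3n+\frac{\ln(1/\delta)}n,
$$
where $\hat\E$ is the mean over $n$ independent draws and $K$ is universal. The right side is at most $(1+\alpha)\hat\E\psi^2+O(\eta/\alpha)$. Integrating over $\delta$ gives
$$
\E L^*_\G(\hat f,Q)\le\rho\,\E\,\frac1n\sum_{i\le n}\min_gL(g\circ\hat f,P_i)
+O\!\left(\frac{\kappa ka\ln^6(2n)}{\alpha n}\right).
$$
Finally, given the tasks, apply lemma \ref{sym} to all $nm$ examples and the at most $2^{b+na}$ choices of $(f,g_1,\dots,g_n)$. The expected minimum of \eqref{erm} is at most $L^*(Q)$. So the expectation on the right is at most $\rho L^*(Q)+(b+na)/(\alpha nm)$. \hfill$\Box$

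\subsection{Proof of theorem \ref{frozenlower}}
\label{frozenlowerapp}

The construction adapts the Merlin--Arthur protocols of \cite{AW,CCM}. The output function proposes a whole codeword, and the representation checks one position of it.

By the Gilbert--Varshamov bound there is a map $C\colon\{0,1\}^q\to\{0,1\}^{6q}$ under which the images of any two distinct strings differ in at least a quarter of their positions. Put
$$
X=[\kappa]\times[6q],\qquad V=[6q]\times\{0,1\}^r,
$$
$$
Y=A=\bigl([6q]\times[r]\times[q]\times\{0,1\}\bigr)\cup\{\bot\}.
$$
Let $\G$ consist of the constant $\bot$ and, for $j\in[r]$, $i\in[q]$ and $c\in\{0,1\}^q$, the function
$$
g_{j,i,c}(x,v)=\begin{cases}(x,j,i,c_i)&\text{if }v_j=C(c)_x,\\ \bot&\text{otherwise.}\end{cases}
$$
Let $\F$ contain, for every array $\sigma$ of strings $\sigma_{uj}\in\{0,1\}^q$ with $u\in[\kappa]$ and $j\in[r]$, the representation
$$
f_\sigma(u,x)=\bigl(x,(C(\sigma_{uj})_x)_{j\le r}\bigr).
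$$
The task $P_{u,j,i,\beta}$ has input $(u,x)$, with $x$ uniform, and outcome $(x,j,i,\beta)$. If $\beta$ is the $i$th bit of $\sigma_{uj}$, then $g_{j,i,\sigma_{uj}}\circ f_\sigma$ has loss zero on this task.

Let $f\colon X\to V$ be arbitrary. Suppose that two output functions, composed with $f$, are correct at $(u,x)$ for $P_{u,j,i,0}$ and $P_{u,j,i,1}$ respectively. They must be $g_{j,i,c}$ and $g_{j,i,c'}$ with $c_i\ne c_i'$. The first component of $f(u,x)$ must be $x$, and then $C(c)_x=C(c')_x$. This fails for at least a quarter of all $x$, so
\begin{equation}
\label{pair}
\min_gL(g\circ f,P_{u,j,i,0})+\min_gL(g\circ f,P_{u,j,i,1})\ge\tfrac14 .
\end{equation}

Choose $\sigma$ uniformly and let $p=\min\{1,\kappa qr/(2n)\}$. With probability $p$ the environment picks $(u,j,i)$ uniformly and returns $P_{u,j,i,\beta}$, where $\beta$ is the $i$th bit of $\sigma_{uj}$. Otherwise it returns the task with uniform input and constant outcome $\bot$. It is noiseless and has spread $\kappa$. A given triple is absent from the training tasks with probability at least $1/2$. In that case its bit $\beta$ is uniform and independent of $\hat f$, and \eqref{pair} shows that its expected contribution to the loss is at least $1/8$. So $\E L^*_\G(\hat f,Q)\ge p/16$ on average over $\sigma$. \hfill$\Box$

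\subsection{Proof of theorem \ref{growth}}
\label{growthapp}

Output functions can no longer be enumerated. The first stage enumerates instead a finite set of codes for the vector of predictions that $2t$ tasks make at one input.

\paragraph{The codes.}
Let $\M$ be the set of $2t\times s$ matrices $(g_i(v_j))$, so $|\M|\le\Pi_\G(n,s)$. Let $U$ consist of the first $j$ columns of some member of $\M$, where $0\le j<s$. Write $q_U$ for the law of column $j+1$ of a uniform member of $\M$, given that it begins with $U$. Let $\pi_U$ be the equal mixture of $q_U$ and the uniform distribution on $\{0,1\}^{2t}$. The set $\Sc$ of all the $\pi_U$ has at most $s|\M|$ members. It is closed under permutations of the coordinates, because $\M$ is closed under permutations of the rows. Put
$$
K_\pi(c)=\frac1t\ln\frac1{\pi(c)}\in[0,3],\qquad
\lambda=\frac{\ln|\M|}{ts}+\frac1t .
$$

For any $g_1,\dots,g_{2t}\in\G$ and any random $v\in V$, some $\pi\in\Sc$ satisfies
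\begin{equation}
\label{code}
\E K_\pi\bigl(g_1(v),\dots,g_{2t}(v)\bigr)\le\lambda .
\end{equation}
To see this, take $s$ independent copies of $v$. They give columns $c_1,\dots,c_s$ forming a member of $\M$, so $\prod_jq_{c_1\dots c_{j-1}}(c_j)=1/|\M|$. Take logarithms and expectations. Since $c_j$ is independent of the earlier columns, some prefix $U$ has $\E\ln(1/q_U(c_1))\le\ln|\M|/s$. Then \eqref{code} follows from $\pi_U\ge q_U/2$.

\paragraph{The learner.}
Consider lists $\vec h=(g_1\circ f,\dots,g_{2t}\circ f)$, and define
$$
\hat L(\vec h)=\frac1{tm}\sum_{i\le t}\sum_{j\le m}l_{h_i}(z_{ij}),\qquad
\hat K_\pi(\vec h)=\frac1{tm}\sum_{i\le t}\sum_{j\le m}K_\pi(\vec h(x_{ij})).
$$
For each $\pi\in\Sc$ let $\vec h^\pi$ minimise $\hat L+3\hat K_\pi/\alpha$. This objective takes finitely many values and uses only the first $t$ rows. Let $w$ be the law of $(h^\pi_{t+1},\dots,h^\pi_{2t})$ for uniform $\pi\in\Sc$, and run the second stage of section \ref{shortlist}.

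\paragraph{Analysis.}
Let $\mu$ be the common input distribution. Fix $\ep>0$, and choose $f^*$ and $P\mapsto g_P$ with $\int L(g_P\circ f^*,P)\,dQ\le L^*(Q)+\ep$.

Generate the first $2t$ tasks as follows. Draw $2t$ independent tasks from $Q$. Choose a member of $\Sc$ satisfying \eqref{code} for their output functions $g_P$ and for $v=f^*(x)$, $x\sim\mu$. Then, independently for each $i\le t$ and with probability $1/2$, exchange tasks $i$ and $t+i$ together with the corresponding coordinates of the chosen distribution. Call the results $P_1,\dots,P_{2t}$ and $\pi\in\Sc$. The tasks are still independent with law $Q$. Draw their examples, and define
\begin{gather*}
L_1(\vec h)=\frac1t\sum_{i=1}^{t}L(h_i,P_i),\qquad
L_2(\vec h)=\frac1t\sum_{i=t+1}^{2t}L(h_i,P_i),\\
K(\vec h)=\int K_\pi(\vec h(x))\,d\mu(x).
\end{gather*}
The list $\vec h^*=(g_{P_i}\circ f^*)_{i\le2t}$ has $K(\vec h^*)\le\lambda$.

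For each fixed $x$, lemma \ref{swap} applied to the exchanges gives
$$
\E\max_{c\in\{0,1\}^{2t}}\left[\sum_{i=t+1}^{2t}\phi_{P_i}(x,c_i)
-\rho\sum_{i=1}^{t}\phi_{P_i}(x,c_i)-\frac1\alpha\ln\frac1{\pi(c)}\right]\le0 .
$$
Here the lemma is used with $c$ indexed in the original order of the tasks, in which the distribution is fixed. Reindexing $c$ does not change the maximum. Write $\vec h=\vec h^\pi$, substitute $c=\vec h(x)$, integrate over $\mu$ and divide by $t$:
\begin{equation}
\label{g1}
\E L_2(\vec h)\le\rho\,\E L_1(\vec h)+\E K(\vec h)/\alpha .
\end{equation}

Put $\theta=\ln\Pi_{\G\circ\F}(n,nm)/(tm)$. Given the tasks and $\pi$, apply lemma \ref{sym} twice to the first $t$ rows, the second time with $B=3$ and with $1/2$ in place of $\alpha$:
\begin{equation}
\label{g2}
\E L_1(\vec h)\le\rho\,\E\hat L(\vec h)+\theta/\alpha,\qquad
\E K(\vec h)\le3\,\E\hat K_\pi(\vec h)+6\theta .
\end{equation}
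Combine \eqref{g1} and \eqref{g2}, use $1\le\rho\le3$, and then compare the minimiser $\vec h$ with $\vec h^*$:
$$
\E L_2(\vec h)\le\rho^2\,\E\Bigl[\hat L(\vec h)+\frac3\alpha\hat K_\pi(\vec h)\Bigr]+\frac{9\theta}\alpha
\le\rho^2\Bigl[L^*(Q)+\ep+\frac{3\lambda}\alpha\Bigr]+\frac{9\theta}\alpha .
$$

Given the tasks, the candidate $e^*=(h_{t+1},\dots,h_{2t})$ is independent of rows $t+1,\dots,2t$. Also $\ln(1/w(e^*))\le\ln(s|\M|)\le ts\lambda$. Lemma \ref{hedge} now gives
$$
R(\A,Q)\le\rho^3\left(L^*(Q)+\ep+\frac{4\lambda+9\theta}\alpha\right).
$$
Let $\ep\to0$ and use $t\ge n/3$. \hfill$\Box$

\section{Measurability}
\label{measapp}

All spaces are standard Borel, and the loss, representations and output functions are measurable. Only finitely many actions $u$ occur in the proofs. For each of them, $\phi_P(\cdot,u)$ is the density with respect to $\mu$ of the measure $S\mapsto\int_{S\times Y}l(y,u)\,dP$. A version jointly measurable in $(P,x)$ is obtained as the upper limit of the ratios of the two measures along a refining sequence of finite partitions that generates the $\sigma$-algebra of $X$. This justifies the exchanges of integration. Under \eqref{sizes} all minimisations are over finite sets, and ties are broken by a fixed order.

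In theorem \ref{growth} it is assumed that the minimisers $\vec h^\pi$ and the nearly optimal output functions $g_P$ can be chosen measurably. This is automatic for countable $\F$ and $\G$. For the networks of section \ref{boolean} the objectives are Borel functions of the weights and the data or task, so the Jankov--von Neumann theorem provides universally measurable choices, which is sufficient.

\end{document}
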